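# An Arc-Search Interior-Point Algorithm with a Polylogarithmic Average Iteration Bound for Subgaussian Linear Programs of Proportional Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang proved that arc-search converges to strictly complementary solutions at the rate 3/4 per outer iteration, without bounding the cost of recentering. We give a corrected arc-search algorithm that has the same convergence property, and we count all of its linear systems. It needs $O(\sqrt n\ln(1/\epsilon))$ iterations in the worst case after an initial centering.

Our main result concerns random problems. The $m\times n$ matrix has independent standardized subgaussian entries, for example random signs. The right-hand side is Gaussian, and the costs are independent and positive with a regular density, for example exponential. The ratio $n/m$ is bounded and exceeds a constant determined by the subgaussian norm. On an event of probability at least $1-1/n$, the algorithm finds the exact solution in $O(\ln^5 n)$ expected iterations, each solving $O(\ln^2 n)$ linear systems. The matrix needs neither a density nor rotational invariance.

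**Keywords:** Arc-search, path-following, linear programming, average-case analysis.

## 1 Introduction

Path-following algorithms are efficient when they can take long steps along the central path. Yang [19] proposed to take these steps along ellipses. His main theorem [19, Theorem 3.1] states that the iterates converge globally at the rate 3/4 and that every limit point is strictly complementary. This rate comes from a recentering procedure whose Newton steps are not counted. Yang also observed that the relative derivatives $\dot x_i/x_i$ and $\dot s_i/s_i$ were small in all his random tests, and left this unexplained [19, Remark 2.3].

The usual criterion for an algorithm is its worst-case iteration bound. Later arc-search algorithms have the bound $O(\sqrt n\ln(1/\epsilon))$ [20, 21, 22]. Lee and Sidford [10] replaced $\sqrt n$ by the square root of the rank, up to logarithms, which is of the same order when $m$ is proportional to $n$. Allamigeon et al. [1] bounded the iteration count by a polynomial in $n$ times the number of line segments needed to follow the path.

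A second criterion is the behavior on random problems. Mizuno, Todd, and Ye [13] predicted very long steps under a probabilistic assumption that they describe as nonrigorous. The average-case bounds for Todd's Gaussian models [15], such as $O(\sqrt n\ln n)$ in [23] and $O(n\ln n)$ in [2], estimate the accuracy needed for termination and keep the worst-case step length. So do the smoothed bounds in [7, 14]. Xiong [18] reviews these models and proves polynomial bounds for a first-order method. All the published rigorous bounds that we know for such problems contain a factor of at least $\sqrt n$.

In this paper, we remove this factor for a class of random problems. In dual form, a uniformly random direction is maximized over a random polytope, as in Borgwardt's model [6]. Unlike in that model, the constraint vectors need not be rotationally invariant, and they may be discrete. Under Assumption 3 below, we prove that the largest relative derivative has expectation $O(\ln^4 n)$ (Theorem 3.1). We deduce that a corrected arc-search algorithm terminates exactly in $O(\ln^5 n)$ expected iterations on an event of high probability (Theorem 3.2). The worst-case bound is matched but not improved.

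The proof removes one column and lets the right-hand side absorb its contribution, so that the other coordinates of the central point do not move at all. This combines a change of variables of Kac–Rice type [4] with the leave-one-out identities used in high-dimensional statistics [8]. The algorithm is assembled from known ideas. The initial centering is a Peaceman–Rachford iteration [11]. Repeated corrections with one factorization follow Gondzio [9]. Our clipping is a primal-dual version of modifying a barrier outside a box, as in [3, 12].

We write $x\circ s$ and $x/s$ for the element-wise product and quotient, $e$ for the vector of ones, $X$ for $\mathrm{diag}(x)$, and $a_i$ for the $i$th column of $A$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Arithmetic is exact, and $n\ge2$.

## 2 Arc-Search in Linear Programming

For $A\in\mathbf R^{m\times n}$, we study the pair

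$$(LP)\quad \min\ c^Tx,\quad Ax=b,\ x\ge0,\qquad\qquad (DP)\quad \max\ b^T\lambda,\quad A^T\lambda+s=c,\ s\ge0 .$$

Let $\mathcal F^o$ be the set of feasible $(x,\lambda,s)$ with $(x,s)>0$. This section uses only the assumptions of [19].

**Assumptions:**

1. $A$ has rank $m$.
2. $\mathcal F^o\ne\emptyset$.

For each $\mu>0$, there is a unique central point $(x(\mu),\lambda(\mu),s(\mu))\in\mathcal F^o$ with $x(\mu)\circ s(\mu)=\mu e$ [17]. The relative derivatives $p=\mu x'(\mu)/x(\mu)$ and $q=\mu s'(\mu)/s(\mu)$ satisfy

$$p+q=e,\qquad p^Tq=0. \tag{1}$$

Define the speed and the length of the path by

$$V(\mu)=\max\{\|p\|_\infty,\|q\|_\infty\},\qquad \ell(\mu_1,\mu_2)=\int_{\mu_1}^{\mu_2}V(\mu)\frac{d\mu}{\mu}.$$

By (1), $1/2\le V\le\sqrt n$. The iterates will lie in the neighborhoods

$$\mathcal N(\mu)=\{(x,\lambda,s)\in\mathcal F^o:\ \|x\circ s-\mu e\|\le\mu/50\}.$$

### 2.1 Move towards the central path

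Let $h_R(u)=\sqrt{4+\min\{u^2,R^2\}}$, applied element-wise.

**Algorithm 2.1 (find a point in $\mathcal N(1)$)**

Data: $A,b,c$.

**for** $R=2,4,8,\dots$

> Set $u=0$ and repeat the following $1+\lceil R^2\ln(200R^2\sqrt n)\rceil$ times.
>
> Solve $Ax=b$, $A^T\lambda+s=c$, $x+s=h_R(u)$. If $(x,\lambda,s)\in\mathcal N(1)$, stop. Otherwise set $u=x-s$.

**end (for)** ∎

**Lemma 2.1** *Let $R_*=2+\|x(1)-s(1)\|_\infty$. Algorithm 2.1 stops after solving $O(R_*^2\ln(nR_*))$ systems, all with the same matrix.*

Proof: The differences $\delta x,\delta s$ of two solutions are orthogonal, so $\|\delta x-\delta s\|=\|\delta x+\delta s\|$. The update of $u$ therefore has Lipschitz constant at most $R/\sqrt{R^2+4}\le1-R^{-2}$.

If $R\ge R_*$, its fixed point is $x(1)-s(1)$, whose norm is at most $R\sqrt n$. The last $x$ and $s$ computed for this $R$ are then within $\delta=1/(200R)$ of $x(1)$ and $s(1)$. The components of $x(1)$ and $s(1)$ are at most $3R/2$, so $\|x\circ s-e\|\le3R\delta+\delta^2\le1/50$. Since $x+s>0$, both vectors are positive. Summing over $R\le 2R_*$ gives the count. ∎

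### 2.2 Ellipse approximation and its correction

At $(x,\lambda,s)\in\mathcal N(\mu)$, consider the system

$$A\Delta x=0,\qquad A^T\Delta\lambda+\Delta s=0,\qquad S\Delta x+X\Delta s=f. \tag{2}$$

Let $\dot y=(\dot x,\dot\lambda,\dot s)$ solve it for $f=\mu e$, and let $\ddot y$ solve it for $f=-2\dot x\circ\dot s$. The ellipse of [19] gives the displacement and the target

$$\Delta^0=-\dot y\sin\alpha+\ddot y(1-\cos\alpha),\qquad \mu_\alpha=\mu(1-\sin\alpha).$$

Let $[\Delta x]$ be obtained by clipping each $\Delta x_i$ to $[-x_i/2,x_i/2]$, and define $[\Delta s]$ in the same way. Given $\Delta^j$, let $\Delta^{j+1}$ solve (2) for

$$f=\mu_\alpha e-x\circ s-[\Delta x^j]\circ[\Delta s^j]. \tag{3}$$

Put $J=\lceil\log_2n\rceil+18$. We call $\alpha$ *accepted* if $(x,\lambda,s)+\Delta^J\in\mathcal N(\mu_\alpha)$.

**Lemma 2.2** *Let $(x,\lambda,s)\in\mathcal N(\mu)$.*

*(a) All components of $x(\mu)/x$ and $s(\mu)/s$ lie in $[0.93,1.07]$.*

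*(b) If $0\le\sin\alpha\le1/2$ and $\ell(\mu_\alpha,\mu)\le1/4$, then $\alpha$ is accepted.*

Proof: Put $\|\Delta\|_*^2=\sum_i(s_i\Delta x_i^2/x_i+x_i\Delta s_i^2/s_i)$. By orthogonality, the solution of (2) has $\|\Delta\|_*=\|f/\sqrt{x\circ s}\|$. Changing $\Delta^j$ by $(\delta x,\delta\lambda,\delta s)$ changes the $i$th component of (3) by at most $(s_i|\delta x_i|+x_i|\delta s_i|)/2$. Hence $\Delta^j\mapsto\Delta^{j+1}$ is a contraction with factor $1/\sqrt2$.

For $\alpha=0$, its fixed point has norm at most $(2+\sqrt2)(\mu/50)/\sqrt{0.98\mu}$. Thus $|\Delta x_i|/x_i$ and $|\Delta s_i|/s_i$ are at most $(2+\sqrt2)/49<0.07$. Nothing is clipped, so the fixed point is the displacement to the central point. This proves (a).

In (b), the components of $x(\mu_\alpha)/x$ and $s(\mu_\alpha)/s$ lie between $0.93\exp(-1/4)>1/2$ and $1.07\exp(1/4)<3/2$. The displacement $\Delta^*$ to this central point is therefore the fixed point. Clipped products are at most $x_is_i/4$ in absolute value, so $\|\Delta^1-\Delta^*\|_*\le\sqrt{n\mu}$. It follows that $\|\Delta^J-\Delta^*\|_*\le\sqrt\mu/300$. The corrected point is positive, and its complementarity residual is at most

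$$\frac32\sqrt{2.04}\,\frac{\mu}{300}+\frac{\mu}{2\cdot300^2}<\frac{\mu}{100}\le\frac{\mu_\alpha}{50}.$$

∎

### 2.3 Search along the corrected ellipse

Let $N=2\lceil8\sqrt n\rceil$ and $\alpha_j=\sin^{-1}(j/N)$ for $0\le j\le N/2$. The path between two consecutive targets has length at most $2\sqrt n/N\le1/8$. In particular, $\alpha_1$ is always accepted.

**Algorithm 2.2 (linear programming using corrected arc-search)**

Data: $A,b,c$. Call Algorithm 2.1 and set $\mu=1$.

**for** iteration $k=1,2,\dots$

> Step 1: Factor the matrix of (2), and compute $\dot y$ and $\ddot y$.
>
> Step 2: If $\alpha_{N/2}$ is accepted, choose it. Otherwise use bisection on $j\ge1$ to choose an accepted $\alpha_j$ for which $\alpha_{j+1}$ is not accepted.
>
> Step 3: For the chosen $\alpha$, add $\Delta^J$ to $(x,\lambda,s)$ and replace $\mu$ by $\mu_\alpha$.
>
> Step 4: Let $\mathcal B=\{i:x_i>s_i\}$. If $\mathcal B$ is a basis whose basic variables and nonbasic reduced costs are all positive, return its primal and dual solutions and stop.

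**end (for)** ∎

**Theorem 2.1** *Under Assumptions 1 and 2, each iteration of Algorithm 2.2 uses at most two factorizations and solves $O(\ln^2n)$ systems. For $0<\epsilon<1$, the algorithm stops or reaches $\mu\le\epsilon$ within*

$$1+8\ell(\epsilon,1)\le1+8\sqrt n\ln(1/\epsilon)$$

*iterations. If it stops, its output is a strictly complementary solution. Otherwise the iterates are bounded and every limit point is such a solution.*

Proof: Bisection tries $O(\ln n)$ angles, each at the cost of $J$ solves. If $\alpha_{N/2}$ is chosen, the step covers length at least $(\ln2)/2$. Otherwise Lemma 2.2(b) shows that the rejected step has length above $1/4$, so the chosen step has length above $1/8$. This gives the iteration bound.

The claim about the output follows from Step 4. Let $(x^*,\lambda^*,s^*)$ be a strictly complementary solution, which exists by the Goldman–Tucker theorem [17]. Orthogonality of feasible displacements gives

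$$s(1)^Tx(\mu)+x(1)^Ts(\mu)=n(1+\mu),\qquad s^{*T}x(\mu)+x^{*T}s(\mu)=n\mu.$$

The first identity bounds the path for $\mu\le1$. The second gives

$$x(\mu)\ge x^*/n,\qquad s(\mu)\ge s^*/n. \tag{4}$$

By Lemma 2.2(a), the iterates satisfy the same bounds up to constant factors. Their duality gaps tend to zero, so the result follows. ∎

## 3 Convergence Analysis for Random Problems

Fix $\kappa\ge1$ and a probability density $\varphi$ that vanishes on $(-\infty,0)$, is continuous and positive on $[0,\infty)$, and satisfies $\varphi(z)\le\kappa\exp(-z/\kappa)$. The exponential and half-normal densities are examples. Let $r_0=r_0(\kappa)\ge2$ be the constant chosen in the proof of Lemma 3.1, and fix $r_1\ge r_0$.

**Assumption 3:** We have $r_0m\le n\le r_1m$, and all entries of $A,b,c$ are independent. Moreover:

- each entry of $A$ has mean $0$, variance $1$, and $\mathbf E\exp(A_{ji}^2/\kappa^2)\le2$;
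- $b\sim N(0,nI_m)$;
- each $c_i$ has density $\varphi$.

The entries of $A$ need not be identically distributed. The variance of $b$ is only a normalization, since scaling $b$ rescales $x$ and $\mu$.

Below, $n$ is sufficiently large. The letters $C$ and $\gamma$ denote positive constants that depend only on $\kappa,\varphi,r_1$ and may change from line to line. An event is *overwhelming* if it fails with probability at most $\exp(-n^\gamma)$. Quantities attached to the central path are set to zero when Assumption 1 or 2 fails.

Besides the inequalities of Hoeffding and Bernstein, we use four standard facts [16, Sections 2.6, 4.4, 6.2, 9.1]. In the first two, $a$ has independent, centered, uniformly subgaussian components.

- The variable $y^Ta$ has subgaussian norm at most $C\|y\|$.
- For $M\succ0$, $\mathbf P(|a^TMa-\mathbf Ea^TMa|\ge\operatorname{tr}M/8)\le2\exp(-\gamma\operatorname{tr}M/\|M\|)$ (Hanson–Wright).
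- With probability at least $1-2\exp(-n)$, we have $\|A\|\le C\sqrt n$, where $C$ depends only on $\kappa$.
- Let $Z$ be a subset of the unit sphere and $g$ a standard Gaussian vector. With probability at least $1-2\exp(-u^2)$,
$$\sup_{z\in Z}\big|\|Az\|-\sqrt m\big|\le C\Big(\mathbf E\sup_{z\in Z}|g^Tz|+u\Big). \tag{5}$$

### 3.1 Size of the central point

Through Section 3.4, fix $\mu\in[n^{-9},1]$ and write $(x,\lambda,s)$ for the central point. Put

$$H=AX^2A^T,\qquad v=H^{-1}b.$$

Differentiating $\sum_i\mu a_i/(c_i-a_i^T\lambda)=b$ gives

$$\frac{\partial\lambda}{\partial\mu}=-v,\qquad \frac{\partial\lambda}{\partial b}=\mu H^{-1},\qquad q=XA^Tv. \tag{6}$$

**Lemma 3.1** *With overwhelming probability, Assumptions 1 and 2 hold and*

$$\|A\|\le C\sqrt n,\qquad \sum_i(a_i^Ty)_+\ge\gamma n\|y\|\quad\text{for all }y, \tag{7a}$$

$$\big|\|b\|^2-mn\big|\le Cn^{1.6},\qquad\|b\|_\infty\le Cn^{0.6}, \tag{7b}$$

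$$\|\lambda\|\le C,\qquad \|x\|+\|s\|\le C\sqrt n,\qquad b^T\lambda\ge\gamma n. \tag{7c}$$

*The same is true if one column and its cost are deleted.*

Proof: For a fixed unit vector $y$, the variables $(a_i^Ty)_+$ are independent and subgaussian. Their means $\mathbf E|a_i^Ty|/2$ are bounded below, because $a_i^Ty$ has variance one and bounded fourth moment. Their sum is therefore at least $\gamma n$, except with probability $\exp(-\gamma n)$.

When $\|A\|\le C\sqrt n$, the sum is $Cn$-Lipschitz in $y$. A union bound over a net of $C^m$ points proves (7a) if $n/m$ is large enough. The constants so far depend only on $\kappa$, and this determines $r_0$.

The bounds (7b) and $\|c\|\le C\sqrt n$ are overwhelming by concentration of independent sums. For the latter, first truncate each $c_i$ at $n^{0.1}$. By (7a), every dual feasible point satisfies $\gamma n\|\lambda\|\le e^Tc$. Hence $\|\lambda\|\le C$ and $\|s\|\le C\sqrt n$. The dual polytope is bounded and $\lambda=0$ is strictly feasible. Maximizing its barrier function produces a central point for every right-hand side, so Assumptions 1 and 2 hold.

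For all vectors $g,z$ and all $h>0$,

$$|g^Tz|\le h\|z\|_1+\|(|g|-he)_+\|\,\|z\|. \tag{8}$$

Apply (5) to $Z=\{z:\|z\|=1,\ \|z\|_1\le\delta\sqrt n\}$. By (8), the expectation in (5) is an arbitrarily small multiple of $\sqrt n$ if $h$ is large and then $\delta$ is small. Thus $\|Az\|\ge\sqrt m/2$ on $Z$ with overwhelming probability. Consequently,

$$\|z\|\le C(\|Az\|+\|z\|_1)/\sqrt n\quad\text{for all }z. \tag{9}$$

Consider any central point with parameter $\nu\le2$. It satisfies $c^Tx=b^T\lambda+n\nu\le Cn$. For fixed $\delta>0$, with overwhelming probability at most $2\kappa\delta n$ costs are below $\delta$. By (9),

$$\|x\|_1\le c^Tx/\delta+\sqrt{2\kappa\delta n}\,\|x\|\le Cn/\delta+C\sqrt\delta\,(n+\|x\|_1).$$

A small $\delta$ gives $\|x\|_1\le Cn$, and then (9) gives $\|x\|\le C\sqrt n$.

We next show that $Az=b$ implies $\|z\|_1\ge\gamma n$. We may suppose $\|z\|_1\le n$, so that $\|z\|\le C\sqrt n$. Given $b$, the vector $g=A^Tb/\|b\|$ has independent subgaussian components. For any fixed $\delta>0$ and a large constant $h$, Bernstein's inequality makes $\|(|g|-he)_+\|\le\delta\sqrt n$ overwhelming. Since $g^Tz=\|b\|\ge\gamma n$, the claim follows from (8).

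By (6), $AXq=b$, so $\|x\|\|q\|\ge\|Xq\|_1\ge\gamma n$. Thus $\|q\|^2\ge\gamma n$ for $\nu\in[1,2]$. Also by (6), the derivative of $b^T\lambda(\nu)$ is $-\|q\|^2$. As $\nu\to\infty$, $\lambda(\nu)$ tends to the analytic center $\lambda_\infty$ of the dual polytope. This point is bounded and independent of $b$, so $|b^T\lambda_\infty|\le n^{0.6}$ is overwhelming. Integration gives $b^T\lambda(\mu)\ge\gamma n$.

The proof with $n-1$ columns is the same. ∎

Call a problem with $n$ or $n-1$ columns and positive costs *good* if it satisfies (7) with the constants $2C$ and $\gamma/2$. A good problem satisfies

$$\gamma\le\operatorname{tr}H^{-1}\le C/\mu^2. \tag{10}$$

Indeed, $\operatorname{tr}H\le\|A\|^2\|x\|^2\le Cn^2$ and $\operatorname{tr}H^{-1}\ge m^2/\operatorname{tr}H$. For the upper bound, $y^THy\ge\mu^2\|A^Ty\|_1^2/\|s\|^2\ge\gamma\mu^2n\|y\|^2$.

### 3.2 Remove one column

Define

$$\theta_i=x_i^2a_i^TH^{-1}a_i,\qquad\tau_i=\theta_i(1-\theta_i),\qquad T=\sum_i\tau_i,\qquad \zeta_i=q_i-\theta_i,$$

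$$d_i=\frac{x_i^2\|H^{-1}a_i\|^2}{\operatorname{tr}H^{-1}},\qquad\rho=\frac{\|v\|}{\sqrt{\operatorname{tr}H^{-1}}}.$$

The $\theta_i$ are the diagonal entries of an orthogonal projection of rank $m$. Directly from the definitions,

$$V\le1+\|\zeta\|_\infty,\qquad\|\zeta\|\le2\sqrt n,\qquad\sum_id_i=1,\qquad\rho^2\le b^TH^{-1}b=\|q\|^2\le n. \tag{11}$$

Since $p_iq_i=\tau_i+(1-2\theta_i)\zeta_i-\zeta_i^2$, (1) gives

$$\|\zeta\|^2\le T+\|\zeta\|_1. \tag{12}$$

The $i$th *reduced problem* $D_i$ is obtained by deleting $a_i$ and $c_i$ and replacing $b$ by $b'=b-x_ia_i$. Suppose it is good. Its central point then consists of the same $\lambda$ and the same $x_j,s_j$ for $j\ne i$. Denote its quantities $H^{-1},v,T,\rho$ by $M_i,w^i,T_i,\rho_i$.

When $i$ is fixed, write $M=M_i$, $w=w^i$, $a=a_i$, and $t=x_i$. For $a\neq0$, put

$$\omega=\sqrt{a^TMa},\qquad\Gamma_i=\frac{a^Tw}{\omega},\qquad\eta_i=\frac{\|Ma\|^2}{\omega^2\operatorname{tr}M}\le\frac{\|M\|}{\operatorname{tr}M}\le1 .$$

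We have $H=M^{-1}+t^2aa^T$, so $H^{-1}a=Ma/(1+t^2\omega^2)$. With $b=b'+ta$, this gives

$$\tau_i=\frac{t^2\omega^2}{(1+t^2\omega^2)^2},\qquad\zeta_i=\frac{t\,a^Tw}{1+t^2\omega^2}=\sqrt{\tau_i}\,\Gamma_i,\qquad p_i=\frac{1-t\,a^Tw}{1+t^2\omega^2}, \tag{13}$$

$$\operatorname{tr}H^{-1}=(1-\theta_i\eta_i)\operatorname{tr}M,\qquad d_i\ge\tau_i\eta_i,\qquad v=w+p_itMa. \tag{14}$$

It follows that

$$\big|\rho_i-\sqrt{1-\theta_i\eta_i}\,\rho\big|\le|p_i|\,t\omega\sqrt{\eta_i}\le(1+|\Gamma_i|)\sqrt{\eta_i}. \tag{15}$$

Deleting the column does not decrease any other $\theta_j$, and the total increase is $\theta_i\le1$. Hence

$$|T-T_i|\le2. \tag{16}$$

### 3.3 Distribution of the removed column

Fix $i$. Let $\widehat{\mathbf E}$ denote expectation over the problem $D$ in which column $i$ is deleted and the right-hand side $b'$ is an independent $N(0,nI_m)$ vector. Let $\mathbf E_a$ denote expectation over an independent vector $a$ with the law $P$ of $a_i$. With $\lambda$ the dual central point of $D$, put

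$$L_t=\exp\Big(-\frac{t\,a^Tb'}{n}-\frac{t^2\|a\|^2}{2n}\Big),\qquad W_t=L_t\,\varphi(\mu/t+a^T\lambda).$$

**Lemma 3.2** *If $f(D,a,t)\ge0$ vanishes unless $D$ is good, then*

$$\mathbf Ef(D_i,a_i,x_i)=\widehat{\mathbf E}\int_0^\infty\mathbf E_a\big[\mu(t^{-2}+\omega^2)\,W_t\,f(D,a,t)\big]\,dt. \tag{17}$$

Proof: Condition on all data except $c_i$. We may suppose that the remaining columns satisfy the condition (7a) of a good problem. Let $\hat\lambda(b')$ be the dual central point of the deleted problem with right-hand side $b'$. Then $x_i=t$ if and only if

$$c_i=\mu/t+a^T\hat\lambda(b-ta). \tag{18}$$

By (6), the right side has derivative $-\mu(t^{-2}+\omega^2)<0$. Change variables from $c_i$ to $t$. Then, for fixed $a$ and $t$, substitute $b=b'+ta$. This multiplies the Gaussian density by $L_t$. ∎

Let $K=C_1\sqrt{\ln n}$, where $C_1$ is chosen in Lemma 3.4. The constants in Lemma 3.3 and in the proof of Lemma 3.4 do not depend on $C_1$. Let

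$$\mathcal S=\{a:\big|\|a\|^2-m\big|\le n^{0.6}\}.$$

The event $a_i\in\mathcal S$ is overwhelming.

Fix a good $D$. For $|t|\le K$, let $Q_t$ be the probability law with $dQ_t/dP$ proportional to $\exp(-t\,a^Tb'/n)$. It tilts the $j$th component of $a$ by $\beta_j=-tb'_j/n$. By (7b),

$$\|\beta\|_\infty\le CKn^{-0.4},\qquad\|\beta\|^2=t^2m/n+o(1).$$

The logarithm of the $j$th normalizing factor is $\beta_j^2/2+O(|\beta_j|^3)$. The tilted component has mean $\beta_j+O(\beta_j^2)$ and variance $1+o(1)$. The components remain independent and uniformly subgaussian. Therefore

$$L_t\le2\,\frac{dQ_t}{dP}\ \text{ on }\mathcal S,\qquad\mathbf E_a\Big(\frac{dQ_t}{dP}\Big)^2\le2\exp(t^2),\qquad\Big\|\mathbf E_{Q_t}a+\frac{tb'}n\Big\|=o(1). \tag{19}$$

By (7c), $a^T\lambda$ has mean at most $-\gamma t+o(1)$ under $Q_t$ when $t>0$. Hence

$$Q_t(a^T\lambda\ge-1)\le C\exp(-\gamma t^2),\qquad0<t\le K. \tag{20}$$

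For any matrix $U$ with $m$ columns, we also have

$$\tfrac12\|U\|_F^2\le\mathbf E_{Q_t}\|Ua\|^2\le C(1+t^2)\|U\|_F^2,\qquad\mathbf E_{Q_t}\|Ua\|^4\le C\big(\mathbf E_{Q_t}\|Ua\|^2\big)^2. \tag{21}$$

For a single row, these bounds follow by separating the mean from the centered subgaussian part. Summation and Minkowski's inequality give the general case.

**Lemma 3.3** *Let $D$ be good and let $U$ be any matrix with $m$ columns.*

*(a) For $0<t\le K$, $k\in\{0,1,2\}$, and any measurable set $\Omega$,*

$$\mathbf E_a\big[1_{\mathcal S\cap\Omega}W_t\|Ua\|^k\big]\le C\exp\big(-\gamma(t^2+\mu/t)\big)\,\|U\|_F^k\,Q_t(\Omega)^{1/4}.$$

*(b) There is a constant $C_2$ such that, with $P$-probability at least $\gamma$, all of the following hold:*

$$0\le a^T\lambda\le C_2,\qquad|a^Tb'|+\|a\|^2\le C_2n,$$

$$\omega\le C_2\sqrt{\operatorname{tr}M},\qquad|a^Tw|\le C_2\|w\|,\qquad\|Ua\|\ge\tfrac12\|U\|_F.$$

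Proof: By (19), (21), and Hölder's inequality, the left side in (a) is at most

$$C(1+t)^k\|U\|_F^k\,Q_t(\Omega)^{1/4}\big(\mathbf E_{Q_t}\varphi(\mu/t+a^T\lambda)^4\big)^{1/4}.$$

For $t\le1$, the exponential bound on $\varphi$ makes the last factor at most $C\exp(-\mu/(\kappa t))$. For $t\ge1$, we have $\mu/t\le1$, and the integrand vanishes unless $a^T\lambda\ge-1$. Now use (20).

For (b), work under $Q_{-h}$ with a constant $h>0$. By (21) and the Paley–Zygmund inequality, the last condition has probability at least some $\gamma_1>0$ independent of $h$. The variable $a^T\lambda$ has mean at least $\gamma h-o(1)$ and bounded variance. Choose $h$ so that it is negative with probability at most $\gamma_1/4$.

By Markov's inequality, choose $C_2$ so that the upper bounds fail with total probability at most $\gamma_1/4$. The event then has $Q_{-h}$-probability at least $\gamma_1/2$. The Cauchy–Schwarz inequality and (19) bound its $P$-probability from below. ∎

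Call an index $i$ *regular* if $\|M_i\|\le\operatorname{tr}M_i/(12K)^2$. This is a property of $D_i$.

**Lemma 3.4** *If $C_1$ is large enough, the following event $\mathcal G$ has probability at least $1-n^{-2}$. For every $i$, the problem $D_i$ is good, $a_i\in\mathcal S$, $x_i\le K$, and $s_i\le K^2$. For every regular $i$,*

$$|\Gamma_i|\le12K\rho+1. \tag{22}$$

Proof: Since the right side of (18) is decreasing and $c_i>0$, the event $x_i>K$ implies $a^T\hat\lambda(b-Ka)\ge-1$. Up to the failure of overwhelming events, its probability is therefore at most

$$\widehat{\mathbf E}\,\mathbf E_a\big[1_{\mathcal S}L_K1\{a^T\lambda\ge-1\}\big].$$

Good problems $D$ contribute at most $C\exp(-\gamma K^2)$, by (19) and (20). For $a\in\mathcal S$, we have $\widehat{\mathbf E}L_K^2=\exp(K^2\|a\|^2/n)\le\exp(K^2)$. By Lemma 3.1 and the Cauchy–Schwarz inequality, the other problems contribute at most $\exp(-n^\gamma)$.

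If the full problem satisfies (7) and $x_i\le K$, then $\|a_i\|\le C\sqrt n$ and $\|b'-b\|\le CK\sqrt n$. The central point is unchanged, so $D_i$ is good.

For good $D$, let $\Omega$ consist of those $a$ for which $|a^Tw|>3K\|w\|$, or for which $i$ is regular and $\omega<\frac12\sqrt{\operatorname{tr}M}$. Under $Q_t$, the mean of $a$ has norm at most $2K$. Thus the first alternative has probability at most $2\exp(-\gamma K^2)$. If $i$ is regular, the Hanson–Wright inequality gives, with the same bound on the failure probability,

$$\omega\ge\sqrt{\tfrac34\operatorname{tr}M}-2K\sqrt{\|M\|}\ge\tfrac12\sqrt{\operatorname{tr}M}.$$

Hence $Q_t(\Omega)\le C\exp(-\gamma K^2)$.

By (17), Lemma 3.3(a), and (10), the probability that $D_i$ is good, $x_i\le K$, and $a_i\in\mathcal S\cap\Omega$ is at most

$$C\exp(-\gamma K^2)\int_0^K\mu(t^{-2}+\mu^{-2})\exp\big(-\gamma(t^2+\mu/t)\big)\,dt\le C\mu^{-1}\exp(-\gamma K^2).$$

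Integrating instead over $t<\mu/K^2$, without $\Omega$, gives the same bound for $s_i>K^2$. Since $\mu\ge n^{-9}$, a large $C_1$ makes the sum of all failure probabilities at most $n^{-2}$.

Finally, if $i$ is regular and $a_i\notin\Omega$, then (15) gives

$$|\Gamma_i|\le6K\rho_i\le6K\rho+(1+|\Gamma_i|)/2,$$

which is (22). ∎

### 3.4 Speed of the central path

Let $F\ge0$ be a function of the $i$th reduced problem. We always take such functions to vanish on problems that are not good. Define

$$\langle F\rangle_i=\widehat{\mathbf E}\big[\mu\sqrt{\operatorname{tr}M}\,F(D)\big].$$

Inside these brackets, $\rho_i$ and $M_i$ are evaluated at $D$. The next lemma compares both sides of (12) with this one quantity.

**Lemma 3.5** *With $F$ evaluated at $D_i$ on the left sides,*

$$\mathbf E[1_{\mathcal G}F\tau_i]\le C\langle F\rangle_i,\qquad\mathbf E[1_{\mathcal G}F|\zeta_i|]\le C\ln n\,\langle F\rho_i\rangle_i, \tag{23}$$

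$$\mathbf E[F\tau_i]\ge\gamma\langle F\rangle_i,\qquad\mathbf E[F\zeta_i^2]\ge\gamma\langle F\rho_i^2\rangle_i, \tag{24}$$

$$\mathbf E[Fd_i(1+\rho)]\ge\gamma\Big\langle F(1+\rho_i)\frac{\|M_i\|^2}{(\operatorname{tr}M_i)^2}\Big\rangle_i. \tag{25}$$

Proof: By (13), multiplying $\tau_i$, $|\zeta_i|$, $\zeta_i^2$, and $\tau_i\eta_i$ by the factor $\mu(t^{-2}+\omega^2)$ of (17) gives, respectively,

$$\frac{\mu\omega^2}{1+t^2\omega^2},\qquad\frac{\mu|a^Tw|}{t},\qquad\frac{\mu(a^Tw)^2}{1+t^2\omega^2},\qquad\frac{\mu\|Ma\|^2}{(1+t^2\omega^2)\operatorname{tr}M}. \tag{26}$$

The first is at most $\mu\min\{\omega^2,t^{-2}\}$. Since $\|w\|=\rho_i\sqrt{\operatorname{tr}M}$, the bounds (23) follow from Lemma 3.3(a) and

$$\int_0^\infty\min\{\operatorname{tr}M,t^{-2}\}\,dt=2\sqrt{\operatorname{tr}M},\qquad\int_0^\infty\exp\big(-\gamma(t^2+\mu/t)\big)\frac{dt}t\le C\ln n.$$

For the three lower bounds, restrict $a$ to the event of Lemma 3.3(b) with $U=M^{1/2}$, $U=w^T$, and $U=M$, respectively. Restrict $t$ to $[t_0/2,t_0]$, where $t_0=1/(2C_2\sqrt{\operatorname{tr}M})$. By (10), both $t$ and $\mu/t$ are bounded, so $W_t\ge\gamma$. Moreover, $t\omega\le1/2$ and $t|a^Tw|\le\rho_i/2$.

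The first, third, and fourth expressions in (26) are then at least

$$\gamma\mu\operatorname{tr}M,\qquad\gamma\mu\rho_i^2\operatorname{tr}M,\qquad\gamma\mu\|M\|^2/\operatorname{tr}M.$$

Integration proves (24). On the same set, (13) and the first inequality of (15) give $\rho_i\le\rho+\frac12(1+\rho_i/2)$. Hence $1+\rho_i\le2(1+\rho)$. Together with $d_i\ge\tau_i\eta_i$, this proves (25). ∎

**Lemma 3.6** *We have*

$$\mathbf E\frac{\|\zeta\|^2}{1+T}\le C\ln^2n,\qquad\mathbf E\big[\rho^2\,1\{T\ge4\}\big]\le C\ln^2n.$$

Proof: Let $F_i=1/(1+T_i)$ when $D_i$ is good. By (16), it is then within a factor of 3 of $1/(1+T)$. Put

$$Y=\mathbf E\frac{\|\zeta\|^2}{1+T},$$

which is finite by (11). Summing (24) over $i$ gives

$$\sum_i\langle F_i\rangle_i\le C\,\mathbf E\frac{T}{1+T}\le C,\qquad\sum_i\langle F_i\rho_i^2\rangle_i\le CY. \tag{27}$$

Use (12) and (23) on $\mathcal G$, and (11) off $\mathcal G$. With the Cauchy–Schwarz inequality and (27), we obtain

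$$Y\le C+C\ln n\sum_i\langle F_i\rho_i\rangle_i\le C+C\ln n\,\sqrt Y.$$

Thus $Y\le C\ln^2n$.

For the second bound, work on $\mathcal G\cap\{T\ge4\}$. By (11) and (14), $\sum_i\tau_i\eta_i\le1$. The indices with $\eta_i\le1/2$ therefore contribute at least $T-2\ge T/2$ to $T$. For each such index, (15) gives $\rho\le\sqrt2(\rho_i+1+|\Gamma_i|)$. Square this inequality, multiply by $\tau_i$, and sum. Since $\tau_i\Gamma_i^2=\zeta_i^2$,

$$\rho^2\le\frac{C}{1+T}\Big(\sum_i\tau_i\rho_i^2+T+\|\zeta\|^2\Big).$$

By (23) and (27), the expectation of the right side over $\mathcal G$ is at most $C(1+Y)$. Off $\mathcal G$, use $\rho^2\le n$. ∎

We can now bound the relative derivatives.

**Theorem 3.1** *Under Assumption 3, for all sufficiently large $n$ and every $\mu\in[n^{-9},1]$,*

$$\mathbf E\,V(\mu)\le C\ln^4n.$$

Proof: By (11), it suffices to bound $\mathbf E\|\zeta\|_\infty$. The complement of $\mathcal G$ contributes at most $2n^{-3/2}$. By Lemma 3.6, the event $T<8$ contributes at most $C\ln n$.

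On $\mathcal G\cap\{T\ge8\}$, every regular index satisfies $|\zeta_i|\le|\Gamma_i|\le12K\rho+1$. By Lemma 3.6, the maximum over these indices contributes at most $CK\ln n$.

For the other indices, we bound the maximum by the sum. Let $F_i$ be the indicator that $D_i$ is good, $T_i\ge6$, and $i$ is not regular. By (16), $F_i=1$ for each remaining index, and $F_i=1$ always implies $T\ge4$. Applying (23), then (25), then $\sum_id_i=1$, we get

$$\begin{aligned}\sum_i\mathbf E[1_{\mathcal G}F_i|\zeta_i|]&\le C\ln n\sum_i\langle F_i\rho_i\rangle_i\\&\le CK^4\ln n\sum_i\mathbf E[F_id_i(1+\rho)]\\&\le CK^4\ln n\ \mathbf E[(1+\rho)1\{T\ge4\}].\end{aligned}$$

By Lemma 3.6, this is at most $CK^4\ln^2n\le C\ln^4n$. ∎

**Remark 3.1** *At a central point, $p$ and $q$ are the ratios $\dot x/x$ and $\dot s/s$ of [19, Remark 2.3]. Theorem 3.1 proves a polylogarithmic version of Yang's observation for these first derivatives in our model. It makes no claim about second derivatives. Because of the clipping in (3), no bound on them is needed.*

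### 3.5 Finite termination

The last lemma is of a kind familiar from smoothed analysis [14]. A similar translation of normal cones appears in [5].

**Lemma 3.7** *With probability at least $1-Cn^{-2}$, there is an optimal basis whose basic variables and nonbasic reduced costs are all at least $n^{-3}$.*

Proof: Condition on $A$ satisfying (7a). The dual polytope is bounded, even after one constraint is deleted. It is almost surely simple, because $c$ has a density. The optimal vertex of each of these polytopes is almost surely unique, because $b$ has a density.

If $s_i^*>0$, then $\lambda^*$ is also the optimal vertex without constraint $i$. That vertex does not depend on $c_i$. Hence $\mathbf P(0<s_i^*<n^{-3})\le\kappa n^{-3}$ for each $i$.

Now condition on $c$ as well. The cones $\{b:A_{\mathcal B}^{-1}b\ge0\}$ of the dual feasible bases cover $\mathbf R^m$ and have disjoint interiors. Translation by $n^{-3}A_{\mathcal B}e$ maps such a cone onto its subset $\{b:A_{\mathcal B}^{-1}b\ge n^{-3}e\}$. The translation has norm at most $Cn^{-2}$. On the overwhelming event $\|b\|\le n$, it therefore multiplies the Gaussian density by at least $1-Cn^{-2}$. Summing over the cones completes the proof. ∎

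Combining these results gives the main theorem.

**Theorem 3.2** *Fix $\kappa$, $\varphi$, and $r_1\ge r_0(\kappa)$. Let Assumption 3 hold with $n$ sufficiently large. There is an event of probability at least $1-1/n$ on which Algorithm 2.2 stops with an exact, strictly complementary primal-dual solution. On this event, the initial centering uses one factorization and $O(\ln^3n)$ solves. Conditional on this event, the expected number of iterations is*

$$O(\ln^5n),$$

*and the expected total number of linear systems solved is $O(\ln^7n)$. The constants depend only on $\kappa,\varphi,r_1$.*

Proof: Intersect the events of Lemmas 3.1 and 3.4 for $\mu=1$ with the event of Lemma 3.7. The intersection has probability at least $1-Cn^{-2}\ge1-1/n$. On it, $R_*\le2+K^2=O(\ln n)$, so Lemma 2.1 gives the cost of centering.

Let $\mu\le n^{-9}$. By (4), each index in the optimal basis satisfies

$$\frac{x_i(\mu)}{s_i(\mu)}=\frac{x_i(\mu)^2}{\mu}\ge\frac{n^{-8}}{\mu}\ge2.$$

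In the same way, $s_i(\mu)/x_i(\mu)\ge2$ for the other indices. By Lemma 2.2(a), Step 4 then selects the optimal basis and stops.

By Theorem 2.1, the number of iterations is thus at most $1+8\ell(n^{-9},1)$. By Theorem 3.1,

$$\mathbf E\,\ell(n^{-9},1)=\int_{n^{-9}}^1\mathbf E\,V(\mu)\frac{d\mu}{\mu}\le C\ln^5n.$$

Conditioning changes this bound by a factor of at most 2. Each iteration solves $O(\ln^2n)$ systems, which gives the total. ∎

## 4 Conclusions

The corrected arc-search algorithm converges to strictly complementary solutions under the assumptions of [19], with every linear system counted. Under Assumption 3, which includes matrices of random signs, it terminates exactly in polylogarithmically many expected iterations on an event of high probability.

The exponent 5 has not been optimized, and no numerical tests are reported. The proof uses the continuous randomness of $b$ and $c$ and the bounds on $n/m$. It does not cover fully discrete data or matrices whose fraction of nonzero entries tends to zero.
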